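# Uncertain Wiretap Channels That Need Stretched-Exponential Blocklength

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $q\ge 2$, an uncertain wiretap channel with $2q$ inputs and a zero-error secrecy capacity of one bit is constructed. It is proved that every zero-error wiretap code for this channel has blocklength $2^{\Omega(q^{1/3})}$, even if it has only two messages and a set-valued encoder. A code of blocklength $2^{O(q\log q)}$ is also given. The lower bound carries over to the estimation of an unstable scalar system over this channel. At each decoding time up to $2^{\Omega(q^{1/3})}$, some possible eavesdropper output determines the system path to within twice the estimator's error bound.

## 1 Introduction

An uncertain channel, in the sense of Nair [3], specifies which outputs each input can produce and assigns no probabilities. One use of such a channel shows whether its zero-error capacity [4] is positive: two letters must have disjoint output sets. Long blocks may be needed to approach the capacity, as Alon and Lubetzky showed [5], but never to send the first bit.

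Wiese, Johansson, Oechtering, Papadimitratos, Sandberg and Skoglund [1] added an eavesdropper, each of whose outputs must be consistent with at least two messages. They proved that if the main channel is noiseless and a secure code exists, then one exists at blocklength 1. They also gave a channel with four inputs which needs blocklength 2. The journal version [2] returns to this phenomenon and leaves the case of noisy main channels open. We know of no published example which needs more than two channel uses. It is therefore natural to ask whether the noiseless result extends to all channels with blocklength 1 replaced by a constant, or by a polynomial in the alphabet sizes.

We show that it does not. We give an explicit channel with $2q$ inputs and $O(q^2)$ outputs whose shortest secure code has a length $n^*(q)$ satisfying
$$
2^{\Omega(q^{1/3})}\le n^*(q)\le 2^{O(q\log q)}.
$$
The channel loses no asymptotic rate to secrecy, since its zero-error capacity and its zero-error secrecy capacity both equal 1.

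In [1], a positive secrecy capacity is used to make an eavesdropper's estimate of an unstable system diverge. Our lower bound applies to arbitrary sets of input words, so it also limits estimation schemes which are not built from wiretap codes. Over our channel, this divergence cannot be guaranteed to begin before a stretched-exponential time.

The lower bound combines a polynomial argument with the theorem of Park and Pham [6]. Its use of spread random sets, and of conditioning on a set which maximally violates spreadness, follows Alweiss, Lovett, Wu and Zhang [7]; see also [8]. The use of polynomials of small degree in each variable was suggested by an argument on line percolation [9]. The upper bound uses a write-once memory code of Rivest and Shamir [10].

*Outline:* The model is recalled in Section 2. The channel and the theorems are stated in Section 3, and the theorems are proved in Section 4.

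## 2 Model

### 2.1 Uncertain Channels

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. An *uncertain channel* $T$ assigns a nonempty finite set $T(a)$ of outputs to each letter $a$ of a finite alphabet $A$. On words it acts by $T^n(x)=T(x_1)\times\dots\times T(x_n)$. For $S\subset A^n$ we put $T^n(S)=\bigcup_{x\in S}T^n(x)$.

An *uncertain wiretap channel* is a pair $(T_B,T_C)$ with a common input alphabet. The intended receiver sees the output of $T_B$, and the eavesdropper sees that of $T_C$. Words $x,y$ are *confusable* if $T_B^n(x)\cap T_B^n(y)\ne\varnothing$. A word $x$ is *consistent* with $c$ if $c\in T_C^n(x)$.

A *zero-error wiretap code* of blocklength $n$ is a nonempty set $S\subset A^n$ whose words are labelled by messages, such that

1. words with different labels are not confusable;
2. each $c\in T_C^n(S)$ is consistent with two words of $S$ which have different labels.

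Many words may carry the same label, so encoders are set-valued, as in [1]. The *zero-error secrecy capacity* $C_0(T_B,T_C)$ is the supremum of $(\log M)/n$ over such codes with $M$ messages, and is 0 if there is no code. Dropping the second condition gives the zero-error capacity $C_0(T_B)$.

### 2.2 The Unstable Dynamical System

The system of [1] is
$$
\xi(t+1)=\lambda\xi(t)+\omega(t),\qquad \xi(0)=0,
$$
where $\lambda>1$ and the disturbances $\omega(t)$ range over a bounded interval. A sensor uses the channel once per time step.

A *transmission scheme* has decoding times $t_1<t_2<\cdots$. The first $t_k$ channel inputs are produced from $\xi(0),\dots,\xi(t_k)$ by a possibly set-valued rule. The estimates $\hat\xi(0),\dots,\hat\xi(t_k)$ are functions of the first $t_k$ outputs of $T_B$. The scheme has *error at most $\kappa$* if $|\xi(t)-\hat\xi(t)|\le\kappa$ always holds.

A scheme is *reliable* if it has error at most $\kappa$ for some $\kappa$. It is *secure* if, for every possible infinite eavesdropper sequence, the paths which can generate it form a set of infinite diameter in the supremum norm.

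## 3 Results

### 3.1 The Switch Channel

Let $q\ge2$ and $A=[q]\times\{0,1\}$. We call $s$ the *switch* and $b$ the *bit* of the letter $(s,b)$.

The outputs of $T_B$ are the unordered pairs of letters with different switches, and $T_B(a)$ consists of the pairs containing $a$. Thus two words are confusable unless, in some coordinate, they have the same switch and different bits.

The outputs of $T_C$ are the pairs $(s,z)\in[q]^2$. The inputs which can produce $(s,z)$ are
$$
(s,1),\qquad (z,0),\qquad (z,1). \tag{1}
$$
In particular, the output $(s,s)$ reveals the switch and hides the bit. We call $(T_B,T_C)$ the *switch channel* $W_q$.

### 3.2 Main Results

**Theorem 1.** *There is an absolute constant $\alpha>0$ such that the following holds for $W_q$, with $n_0(q)=2^{\alpha q^{1/3}-2}$. If $n\le n_0(q)$ and $S\subset A^n$ is nonempty, then there are $c\in T_C^n(S)$ and $x'\in S$ such that every word of $S$ consistent with $c$ is confusable with $x'$.*

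*In particular, $W_q$ has no zero-error wiretap code of blocklength at most $n_0(q)$.*

The last assertion follows because, in a code, all words consistent with $c$ would have the label of $x'$.

The idea is that the receiver can read a bit only where it knows the switch. We explore $S$ in $O(\log n)$ rounds. In each round, as many coordinates as possible move to unpredictable switches, and the others are frozen. A frozen coordinate conveys less information than is needed to locate one which has moved, so the number of readable coordinates halves from round to round.

Enforcing unpredictability by passing to a random subset of the switches would shrink $q$ by a factor in every round. We enforce it by the nonvanishing of a polynomial instead. The degrees of these polynomials only add up.

**Theorem 2.** *The channel $W_q$ has a zero-error wiretap code of blocklength $2^{O(q\log q)}$, and $C_0(T_B,T_C)=C_0(T_B)=1$.*

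Hence $\log n^*(q)=q^{\Theta(1)}$. We do not determine the exponent.

### 3.3 Secure Estimation

By [1, Theorem 1], a reliable and secure scheme exists whenever $C_0(T_B)>\log\lambda$ and $C_0(T_B,T_C)>0$. For $W_q$ this covers all $1<\lambda<2$. The next result limits how early the security can take effect.

**Theorem 3.** *Consider a transmission scheme over $W_q$ with error at most $\kappa$, and a decoding time $t_k\le n_0(q)$. There are a possible eavesdropper output $c$ of length $t_k$ and a path $\xi'$ such that every path $\xi$ which can generate $c$ satisfies*
$$
\max_{0\le t\le t_k}|\xi(t)-\xi'(t)|\le 2\kappa .
$$

Like the definition of security, this concerns the worst case over the eavesdropper's outputs.

## 4 Proofs

Theorem 1 is proved in the first three subsections. Subsection 4.1 supplies a lemma on random sets, Subsection 4.2 defines a random exploration of $S$, and Subsection 4.3 compares two of its outcomes. Theorems 2 and 3 are proved in Subsections 4.4 and 4.5.

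### 4.1 Proof of Theorem 1: Preliminaries

Let $\mathcal F$ be an upward closed family of subsets of a finite set, neither empty nor the whole power set. Let $p_c(\mathcal F)$ be the value of $p$ at which a random subset, containing each element independently with probability $p$, lies in $\mathcal F$ with probability $1/2$.

Call $\mathcal F$ *$p$-small* if there is a family $\mathcal G$ with $\sum_{G\in\mathcal G}p^{|G|}\le1/2$ such that every member of $\mathcal F$ contains a member of $\mathcal G$. Park and Pham [6, Theorem 1.1] proved the following, with an absolute constant $K_0$. If the minimal members of $\mathcal F$ have size at most $m$, where $m\ge2$, then $\mathcal F$ is $p$-small for all $p\le p_c(\mathcal F)/(K_0\log m)$.

We need a known consequence, compare [7]. Put $\gamma=\lceil 2K_0\rceil$.

**Lemma 1.** *Let $R$ be a random subset of a finite set with $|R|\le m$, where $m\ge2$. Suppose that $\Pr[Z\subset R]\le(\gamma\log m)^{-|Z|}$ for all $Z$. Then $R$ has two possible values, not necessarily distinct, which are disjoint.*

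*Proof.* Suppose not, and let $\mathcal F$ be the upward closure of the possible values. It never contains both a set and its complement, so $p_c(\mathcal F)\ge1/2$. Hence $\mathcal F$ is $p$-small for $p=1/(\gamma\log m)$. The corresponding family $\mathcal G$ gives $1\le\sum_{G\in\mathcal G}\Pr[G\subset R]\le1/2$, a contradiction. ∎

Now fix a nonempty $S\subset A^n$ and set
$$
L=\lfloor\log n\rfloor+2,\qquad w=3\gamma L^2,\qquad K=6w,\qquad \alpha=(18\gamma)^{-1/3}.
$$
For $n\le n_0(q)$ we have $LK=18\gamma L^3\le q$. Since $L\ge 2$,
$$
L(K-1)+1<q\qquad\text{and}\qquad 2^{L-1}>n. \tag{2}
$$

Let $\mathcal P$ be the space of real polynomials in the $2n$ variables $v_{i,1},v_{i,2}$, $i\in[n]$, with degree less than $K$ in each variable. Its dimension is $K^{2n}$. Switches are regarded as real numbers.

### 4.2 Proof of Theorem 1: The Exploration

A *marked word* is a triple $(x,g,\sigma)$ with $x\in S$, $g:[n]\to\{0,\dots,L\}$ and $\sigma:[n]\to\{1,2\}$. We call $g(i)$ the *generation* and $\sigma(i)$ the *slot* of coordinate $i$.

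The marked word *$l$-avoids* $P\in\mathcal P$ if $P$ remains a nonzero polynomial after the substitutions
$$
v_{i,\sigma(i)}:=\text{switch of }x_i\qquad\text{for all $i$ with }g(i)>l. \tag{3}
$$

We construct marked words $m^j=(x^j,g^j,\sigma^j)$ for $0\le j\le L$, and nonzero polynomials $P_0,\dots,P_{L-1}\in\mathcal P$. They will have the property that $g^j\le j$ and that $m^j$ $l$-avoids $P_l$ for all $l<j$. Start from any fixed $m^0$ with $g^0\equiv0$.

Suppose that $m^j$ and $P_0,\dots,P_j$ have been chosen. A *successor* of $m^j$ is a marked word $(x,g,\sigma)$ with the following properties.

- **(S1)** If $g^j(i)<j$, then coordinate $i$ keeps its letter, generation and slot.
- **(S2)** If $g^j(i)=j$, then either $g(i)=j$ and the coordinate keeps its switch and slot, or $g(i)=j+1$ and its letter and slot are arbitrary.
- **(S3)** It $l$-avoids $P_l$ for all $l\le j$.

The marked word $m^j$ is its own successor, because $P_j\neq0$ and (3) substitutes nothing for $l=j$. The *score* of a successor is
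$$
2\,|\{i:g(i)=j+1\}|+|\{i:g(i)=j\text{ and $x_i$ has bit }1\}|.
$$
Let $m^{j+1}$ be a successor of maximal score, with ties broken by a fixed rule. We call the whole sequence a *run*.

In every run, $g^j=\min(g^L,j)$. If $g^L(i)=j<L$, then coordinate $i$ has the same switch and slot in $m^j,\dots,m^L$, and the same bit in $m^{j+1},\dots,m^L$.

The first lemma holds for every choice of the polynomials.

**Lemma 2.** *For every run there is $c\in T_C^n(x^L)$ with the following property. Every $y\in S$ consistent with $c$ has the same switches as $x^L$, and $y_i=x_i^L$ whenever $g^L(i)<L$.*

*Proof.* Write $m^L=(x,g,\sigma)$ and $x_i=(s_i,b_i)$. Let $\tilde P_l\ne0$ be the result of applying (3) to $P_l$. The polynomial
$$
\prod_{l<L}\tilde P_l\cdot\prod_{i\in[n]}\bigl(v_{i,3-\sigma(i)}-s_i\bigr)
$$
is nonzero, and by (2) its degree in each variable is less than $q$. So it does not vanish on all of $[q]^{2n}$. Hence there are $z_i\in[q]\setminus\{s_i\}$ such that every $\tilde P_l$ stays nonzero after the further substitutions
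$$
v_{i,3-\sigma(i)}:=z_i\qquad(i\in[n]). \tag{4}
$$
Put $c_i=(s_i,z_i)$ if $g(i)<L$ and $b_i=1$, and $c_i=(s_i,s_i)$ otherwise. Then $x$ is consistent with $c$.

Let $y\in S$ be consistent with $c$. By (1), $y_i$ has switch $s_i$ whenever $g(i)=L$. Suppose that $y_i\ne x_i$ for some $i$ with $g(i)<L$, and let $j$ be the least generation of such a coordinate. We mark $y$ as follows.

- If $y_i$ has switch $s_i$, give it generation $\min(g(i),j+1)$ and slot $\sigma(i)$.
- Otherwise it has switch $z_i$. Give it generation $j+1$ and slot $3-\sigma(i)$.

This marked word is a successor of $m^j$. Indeed, (S1) holds by the minimality of $j$, and (S2) holds by construction. For $l\le j$, every substitution required in (S3) is among those made in $P_l$ by (3) and (4). These leave $P_l$ nonzero, so (S3) holds too.

Compare its score with that of $m^{j+1}$. Coordinates with $g(i)<j$ contribute 0 to both scores, and those with $g(i)>j$ contribute 2 to both. A coordinate with $g(i)=j$ and $y_i=x_i$ also contributes equally to both.

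There remain the coordinates with $g(i)=j$ and $y_i\ne x_i$, of which there is at least one. If $b_i=0$, then $y_i=(s_i,1)$, and the contribution rises from 0 to 1. If $b_i=1$, then $y_i$ has switch $z_i\ne s_i$, and the contribution rises from 1 to 2. This contradicts the maximality of the score of $m^{j+1}$. ∎

Next we choose the polynomials so that the switches of each new generation are hard to predict.

**Lemma 3.** *Given $m^0,\dots,m^j$ and $P_0,\dots,P_{j-1}$, there is a finitely supported distribution of $P_j\in\mathcal P\setminus\{0\}$ such that for all $Z\subset[n]\times[q]$,*
$$
\Pr\bigl[\,g^{j+1}(i)=j+1\text{ and $x^{j+1}_i$ has switch $s$, for all }(i,s)\in Z\,\bigr]\le(2/K)^{|Z|}.
$$

*Proof.* Each nonzero $P\in\mathcal P$, taken as $P_j$, determines a marked word $m^{j+1}$ which $j$-avoids $P$. Extend the substitution (3), for $l=j$, to a point $p(P)\in\mathbb R^{2n}$ at which $P$ does not vanish.

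No nonzero element of $\mathcal P$ vanishes at all these points, since $P$ does not vanish at $p(P)$. The evaluation functionals at these points therefore span the dual of $\mathcal P$. Select $K^{2n}$ polynomials whose points give a basis of the dual, and let $P_j$ be uniform among them.

Prescribe the values of any $r$ variables. Evaluation at a point with these values factors through the substitution of these values, which maps $\mathcal P$ to a space of dimension $K^{2n-r}$. By linear independence, at most $K^{2n-r}$ of the selected points have the prescribed values. So $p(P_j)$ has them with probability at most $K^{-r}$.

If two pairs in $Z$ have the same first entry, the event in the lemma is empty. Otherwise it implies that, for one of $2^{|Z|}$ choices of slots, $p(P_j)$ has prescribed values in $|Z|$ variables. The union bound completes the proof. ∎

From now on the run is random, with each $P_j$ drawn according to Lemma 3.

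### 4.3 Proof of Theorem 1: Two Confusable Runs

The *record* of a run is a set $X$ of quadruples. For each $0\le j\le L$ and each $i$ with $g^j(i)=j$, it contains $(j,i,s,o)$, where $s$ is the switch of $x_i^j$ and
$$
o=\begin{cases}\text{the bit of }x^{j+1}_i&\text{if $j<L$ and }g^{j+1}(i)=j,\\ *&\text{otherwise.}\end{cases}
$$
We call $j$ the *level*, $(j,i,s)$ the *location* and $o$ the *outcome* of the quadruple.

Choose a set $G$ of quadruples which maximizes $w^{|G|}\Pr[G\subset X]$. Comparison with the empty set shows that $\Pr[G\subset X]>0$. Write $G_j$, $G_{>j}$ and so on for the parts of $G$ at the indicated levels.

**Lemma 4.** *For all $j<L$ we have $|G_{>j}|\le|G_j|$. Consequently $G_L=\varnothing$.*

*Proof.* Let $\mathcal E$ be the event that $G_{<j}\subset X$ and that the locations of $G_j$ occur in $X$. This event is determined by $m^0,\dots,m^j$. Distinct elements of $G$ have distinct locations. Applying Lemma 3 to each later step of the run therefore gives
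$$
\Pr[G\subset X]\le(2/K)^{|G_{>j}|}\Pr[\mathcal E].
$$

If $\mathcal E$ occurs, then $X$ contains one of the $3^{|G_j|}$ sets obtained from $G_{\le j}$ by reassigning the outcomes at level $j$. Each of these sets has $|G|-|G_{>j}|$ elements. By the choice of $G$,
$$
\Pr[\mathcal E]\le3^{|G_j|}\,w^{|G_{>j}|}\Pr[G\subset X].
$$
Since $2w/K=1/3$, the two inequalities give $1\le3^{|G_j|-|G_{>j}|}$. This is the first claim.

It follows that $|G_{\ge j}|\ge2|G_{\ge j+1}|$ for $j<L$. Hence
$$
n\ge|G_0|\ge|G_{\ge1}|\ge2^{L-1}|G_L|,
$$
and (2) forces $G_L=\varnothing$. ∎

Condition on the event $G\subset X$. Let $I$ be the set of coordinates $i$ for which $G$ contains a quadruple $(j,i,s,b)$ with $b\in\{0,1\}$. For such $i$, every remaining run has $g^L(i)=j<L$ and $x^L_i=(s,b)$. Consider the random set
$$
R=\{(i,\text{switch of }x^L_i):i\notin I\}.
$$

If $(i,s)\in R$, then $X$ contains either $(L,i,s,*)$ or one of the $2L$ quadruples $(j,i,s,b)$ with $j<L$ and $b\in\{0,1\}$. None of these lies in $G$, by Lemma 4 and the definition of $I$. Also, by the choice of $G$, any set $Z'$ disjoint from $G$ satisfies $\Pr[Z'\subset X\mid G\subset X]\le w^{-|Z'|}$. Thus for all $Z$,
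$$
\Pr[Z\subset R\mid G\subset X]\le\Bigl(\frac{2L+1}{w}\Bigr)^{|Z|}\le(\gamma L)^{-|Z|}.
$$

Lemma 1, with $m=2^L$, now gives two runs with disjoint sets $R$. Their final words $x,x'\in S$ agree on $I$ and have different switches at every other coordinate.

Take $c$ from Lemma 2 for the first run, and let $y\in S$ be consistent with $c$. On $I$ we have $y_i=x_i=x'_i$. Outside $I$, the letter $y_i$ has the switch of $x_i$, which differs from that of $x_i'$. So $y$ is confusable with $x'$. This proves Theorem 1. ∎

### 4.4 Proof of Theorem 2

Let $x$ be consistent with $c$. We call the second component $z_i$ of $c_i$ the *offer* at coordinate $i$. Two facts follow from (1).

- **(O1)** Replacing any number of letters $x_i$ by $(z_i,0)$ or $(z_i,1)$ gives a word consistent with $c$.
- **(O2)** If $x_i$ has bit 0, then $z_i$ is the switch of $x_i$.

In particular, a bit 0 can always be changed to 1 without changing the switch.

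Let $s\in\Sigma\subset[q]$. A *$(\Sigma,s)$-code* of length $\ell$ is a labelled set $E\subset A^\ell$ which contains $(s,0)^\ell$ and has the following properties.

1. Words with different labels are not confusable.
2. If $x\in E$ is consistent with $c$ and fewer than $\ell/180$ offers lie outside $\Sigma$, then $c$ is also consistent with a word of $E$ whose label differs from that of $x$.

A $([q],s)$-code is a zero-error wiretap code. We build one by induction on $|\Sigma|$. The code for a smaller set of switches runs on a few coordinates until it gets stuck, and a memory kept on switch $s$ tells the receiver where it is running. Each time it gets stuck, many coordinates are offered either $s$ or a switch outside $\Sigma$. Those offered $s$ replenish the memory.

The memory is built from the linear scheme of [10]. A *cell* consists of $2^\beta$ bits indexed by $\mathbb F_2^\beta$, and it stores the sum of the indices of its ones. If fewer than half of its bits are ones, any value can be stored by changing at most two zeros to ones. Indeed, to add $v\ne0$, note that one of the $2^{\beta-1}$ pairs $\{u,u+v\}$ consists of two zeros.

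Let $Q$ be the power of two with $q\le Q<2q$, and put $\beta=2^{16}(8+\log Q)$.

**Lemma 5.** *Let $s\in\Sigma$, let $\Sigma'=\Sigma\setminus\{s\}$ be nonempty, and let $\ell$ be a positive multiple of $2^{16}$. If a $(\Sigma',s')$-code $E_{s'}$ of length $\ell$ exists for each $s'\in\Sigma'$, then there is a $(\Sigma,s)$-code of length $90\cdot2^{\beta-15}\ell$.*

*Proof.* Put $d=\ell/2^{15}\ge2$ and $N=d\,2^\beta$. The $90N$ coordinates form three *regions* of size $30N$, indexed by $\mathbb Z_3$. Each region consists of two *header fields* of size $14N$ and a *memory field* of size $2N$. Each region is also partitioned, without regard to the fields, into $N/(2Q\ell)=2^{\beta-16}/Q$ *blocks* of size $60Q\ell$.

*Tasks.* A *task* in a region is a pair $(\Gamma,s')$, where $\Gamma$ is an $\ell$-subset of a block and $s'\in\Sigma'$. It is *available* in a word if all letters on $\Gamma$ equal $(s',0)$. We also allow an *empty task*, with $\Gamma=\varnothing$, which is never called available. The number of tasks in a region is at most
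$$
1+2^{\beta-16}(60eQ)^\ell\le2^\beta(2^8Q)^\ell=2^{\beta+\beta d/2}\le2^{\beta d}.
$$
So any $N$ coordinates, split into $d$ cells in a fixed way, can store a task.

*Headers.* A *header* is a pair $h=(\rho,\Lambda)$, where $\rho\in\mathbb Z_3$ and $\Lambda$ is an $N$-subset of the memory field of region $\rho-1$. There are at most $3\cdot2^{2N}$ headers. The Gilbert bound gives a binary code of length $14N$ and minimum distance greater than $2N$ which contains 0 and has at least $2^{5N}$ words. Assign distinct nonzero codewords $u(h)$ to the headers.

*The code.* Call a coordinate of a word *good* if its switch is $s$. A field *carries* a binary word if it agrees with that word in the bits of its good coordinates. A word $x$ has *state* $(h,\tau)$, where $h=(\rho,\Lambda)$ and $\tau$ is a task in region $\rho$ with set $\Gamma$, if the following hold.

- **(a)** Each of the regions $\rho-1$ and $\rho-2$ has at most $N$ coordinates which are not good.
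- **(b)** The first and second header fields of region $\rho-1$ carry $u(h)$ and $0$, respectively. The second header field of region $\rho-2$ carries $u(h)$.
- **(c)** In region $\rho$, all bits outside $\Gamma$ are 0. If $\tau=(\Gamma,s')$, then $x|_\Gamma\in E_{s'}$. If $\tau$ is empty, then no task is available in region $\rho$.
- **(d)** The coordinates of $\Lambda$ are good and store $\tau$. Each cell has at most $2+360\nu/\ell$ ones, where $\nu$ counts the coordinates of region $\rho$ outside $\Gamma$ whose switch is not in $\Sigma'$.

Label such a word by its state together with, for nonempty $\tau$, the label of $x|_\Gamma$. Let $E$ consist of all these words and the word $(s,0)^{90N}$, which gets a label of its own.

*Property 1.* Take two words with headers $h=(\rho,\Lambda)$ and $h'=(\rho',\Lambda')$, where $h\ne h'$. Consider a region other than $\rho$ and $\rho'$. By (b), one of its header fields carries different codewords in the two words. This is the first field if the region is both $\rho-1$ and $\rho'-1$, and the second field otherwise. The codewords differ in more than $2N$ places. By (a), one of these places is good in both words, so the words are not confusable. In the same way, a field carrying $u(h)$ separates a word with header $h$ from $(s,0)^{90N}$.

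Words with the same header and different tasks differ in a bit on $\Lambda$, where both are good. Words with the same state and different labels are not confusable on $\Gamma$. This proves property 1. It also shows that no word receives two labels.

*Property 2.* Let $x$ have state $(h,\tau)$ and be consistent with $c$. Assume that fewer than $90N/180=N/2$ offers lie outside $\Sigma$. All changes made below are permitted by (O1) and (O2).

If $\tau=(\Gamma,s')$ and fewer than $\ell/180$ offers on $\Gamma$ lie outside $\Sigma'$, apply property 2 of $E_{s'}$ on $\Gamma$. This keeps the state and changes the label.

Otherwise *reset* region $\rho$, that is, replace each of its letters by $(z_i,0)$. By (c) and (O2), this changes nothing outside $\Gamma$. There are two cases.

*Case 1: a task $\tau'$ is now available in region $\rho$.* By (c), $\tau$ was nonempty. At least $\ell/180$ coordinates of $\Gamma$ now have a switch outside $\Sigma'$, so $\tau'\ne\tau$. Since $\nu\le30N-\ell$, each cell has fewer than $10800N/\ell<2^{\beta-1}$ ones. Hence we can store $\tau'$ on $\Lambda$ by adding at most two ones per cell. The quantity $\nu$ has grown by at least $\ell/180$, so (d) still holds. The new word has state $(h,\tau')$.

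*Case 2: no task is available in region $\rho$.* Each block has fewer than $Q\ell$ coordinates with a switch in $\Sigma'$, so the region has fewer than $N/2$. By assumption, it also has fewer than $N/2$ coordinates with a switch outside $\Sigma$. Thus all but at most $N$ of its coordinates are good.

Choose a set $\Lambda'$ of $N$ good coordinates in its memory field, and put $h'=(\rho+1,\Lambda')$. Write $u(h')$ on the good coordinates of the first header field of region $\rho$ and of the second header field of region $\rho-1$. All these bits were 0. Then reset region $\rho+1$. Let $\tau'$ be a task available there, or the empty task if there is none, and store $\tau'$ on $\Lambda'$ with at most two ones per cell. The new word has state $(h',\tau')$, and $h'\ne h$.

Finally, for the word $(s,0)^{90N}$, make the changes of Case 2 with $\rho=0$. ∎

For $\Sigma=\{s\}$, take $\ell=2^{16}$ and all words with switch $s$ in every coordinate, each with its own label. This is a $(\{s\},s)$-code, because the bit at any coordinate with offer $s$ can be flipped. Applying Lemma 5 for $|\Sigma|=2,\dots,q$ yields a zero-error wiretap code of length
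$$
2^{16}\bigl(90\cdot2^{\beta-15}\bigr)^{q-1}=2^{O(q\log q)}.
$$

For the capacity we use the prefix argument of [2, Theorem 1]. Append to this code $k$ arbitrary letters from $\{(1,0),(1,1)\}$ and include them in the message. The result is again a zero-error wiretap code, and its rate tends to 1 as $k\to\infty$. Conversely, words with the same bits are confusable, so $C_0(T_B)\le1$. This proves Theorem 2. ∎

### 4.5 Proof of Theorem 3

Let $S$ be the set of all input words of length $t_k$ which the sensor can produce. Take $c$ and $x'$ from Theorem 1, and let $\xi'$ be a path which can produce $x'$.

A path $\xi$ which can generate $c$ does so through some $y\in S$ consistent with $c$. Since $y$ and $x'$ are confusable, the two paths can lead to the same output of $T_B^{t_k}$, and hence to the same estimates up to time $t_k$. Both paths lie within $\kappa$ of these estimates, so they lie within $2\kappa$ of each other. ∎
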